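\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vH}{\mathcal{H}}
\newcommand{\Knl}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{^{\rm T}}
\newcommand{\fb}{f^{\leftarrow}}
\newcommand{\bb}{b^{\leftarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Native Space Adaptive Observation under White Noise:\\
Full-State Kernels Learn the Backward Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what the constant-gain native space adaptive observer, with no dead-zone, learns under stochastic disturbances.
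The main result concerns a stabilized linear plant with a smooth bounded matched nonlinearity $f$ and matched white noise, and a Sobolev--Mat\'ern kernel evaluated at the full state.
For all gains that verify the Lur'e equations, the state error and the function estimate on compact sets have moments bounded uniformly in time, and they approach a stationary regime at a polynomial rate.
The estimate, however, is not centered at $f$.
Its mean and its time average converge to the function that gives the backward drift of the plant.
Hence, however weak the noise, the learned vector field produces energy at exactly the mean rate at which the true one dissipates it.
For fully actuated plants and an explicit gain, the stationary estimate is a Gaussian process whose covariance is a multiple of the kernel.
With hidden states, unmatched disturbances, and measurement noise, the corresponding bias is proved for the mean, in weak form, as the observer gain grows, assuming stationary signals and a mixing output.
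In the setting of the main result, replaying the data in reverse recovers $f$ if it lies in the native space.
\end{abstract}

\section{Introduction}
This paper identifies the function learned by an adaptive observer over a reproducing kernel Hilbert space (RKHS, or native space) when the plant is driven by white noise.
The plant is
\[
dx=[Ax+B(u+f(x))]\,dt+BS\,dw,
\]
where $(A,B)$ is controllable, $S$ is invertible, $u$ is a stabilizing linear feedback, and the unknown $f$ is bounded together with all its derivatives.
The observer is the usual passivity-based one, with constant gains, no dead-zone, and a Sobolev--Mat\'ern kernel evaluated at $x$.
We prove that its estimate approaches $\fb+\eta(t,\cdot)$ on compact sets, where
\begin{align}
\fb\triangleq f-SS\T B\T\nabla\log p, \label{eq_fb}
\end{align}
$p$ is the stationary density of the plant, and $\eta$ is a stationary, centered, sub-Gaussian field.
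Thus, no dead-zone is needed to keep the moments of the estimate bounded, but the observer learns the wrong function.
The bias depends on neither the gains nor the kernel.
For a gradient plant with isotropic noise, the learned vector field is the negative of the true one at every noise intensity.

Native space adaptive estimators were introduced in \cite{bobade}, and their convergence under persistent excitation was studied in \cite{kurdila,guo,paruchuri}.
Related non-parametric laws appear in \cite{boffi}.
Niu et al.\ \cite{niu} proposed an output-based observer that counters bounded disturbances through a dead-zone, and they left non-deterministic disturbances as future work.
Stochastic consistency results in native spaces, such as \cite{chen}, use vanishing gains and require the product of noise and regressor to be a martingale difference.
That requirement fails here, because the observer multiplies the current regressor by a filtered version of the past noise.
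To our knowledge, the steady state of these observers under noise has not been determined before.

The proof rests on two observations.
The weight given at time $t$ to the disturbance at time $r$ depends on the trajectory over $[r,t]$, so it is adapted in reverse time.
Passivity then bounds the quadratic variation of the resulting backward martingale by a constant.
The backward drift and the reverse-time Wiener process are classical \cite{nelson,anderson,haussmann}.
In linear identification, backward differences are known to bias least squares \cite{soderstrom}, and processing data in reverse order is known to restore a martingale structure \cite{kowshik}; see also \cite{deshpande}.
Gaussian invariant laws for integral feedback are familiar from adaptive thermostats \cite{jones}.
The contribution here is the non-parametric limit theorem at arbitrary fixed gains.

As in \cite{niu}, the results are applied to a rigid body.
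We find that gyroscopic torques are learned correctly, whereas drag is learned as thrust.

Section \ref{sec_notation} fixes the notation, and Section \ref{sec_problem} describes the plant and its time reversal.
Section \ref{sec_dps} contains the main result.
Section \ref{sec_impl} treats finitely many centers, noisy partial measurements, and the removal of the bias.
Section \ref{sec_example} presents the examples, and Section \ref{sec_conclusion} lists what remains open.

\section{Notation on Vector-Valued Native Spaces}\label{sec_notation}
Let $\Knl:\RR^d\times\RR^d\to\RR^{m\times m}$ be a continuous positive-semidefinite kernel with native space $\vH$.
The \emph{evaluation operator} $E_\xi g\triangleq g(\xi)$ verifies $E_\xi E_{\xi'}^*=\Knl(\xi,\xi')$.
We assume that $\kappa\triangleq\sup_\xi\|E_\xi\|<\infty$.
Given \emph{centers} $\xi_1,\ldots,\xi_N$, let $\vH_N$ be the span of the ranges of the $E_{\xi_i}^*$, and let $\Pi_N$ be the orthogonal projection onto $\vH_N$.
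Functions orthogonal to $\vH_N$ vanish at the centers, and $\vH_N$ is itself the native space of the kernel $E_\xi\Pi_NE_{\xi'}^*$.

\begin{defn}
The kernel is of \emph{Sobolev type} if $\|E_\xi-E_{\xi'}\|\le c|\xi-\xi'|^\alpha$ for some $\alpha\in(0,1]$, and $W^{s,2}(\RR^d;\RR^m)$ embeds continuously in $\vH$ for some integer $s$.
\end{defn}

The diagonal Sobolev--Mat\'ern kernels used in \cite{niu} are of this type.
We write $|g|_R\triangleq\sup_{|\xi|\le R}|g(\xi)|$ and $\|X\|_q\triangleq(\EE|X|^q)^{1/q}$.
Positive constants $c$ do not depend on time and may change from line to line.

We use Kolmogorov's criterion in the following form.
Suppose that a random field on $\{|\xi|\le R\}$ verifies $\|X(\xi)\|_q\le\epsilon$ and $\|X(\xi)-X(\xi')\|_q\le\epsilon|\xi-\xi'|^a$, with $aq>d$.
Then it has a continuous version with $\||X|_R\|_q\le c\epsilon$, where $c$ depends only on $a$, $q$, $R$, and the dimensions.

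\section{Problem Statement}\label{sec_problem}
Consider the plant
\begin{align}
dx=[Ax+B(u+f(x))]\,dt+G\,dw,\qquad y=Cx,\qquad u=Fx, \label{eq_plant}
\end{align}
where $x(t)\in\RR^n$, $u(t),y(t)\in\RR^m$, and $w$ is a standard Wiener process in $\RR^m$.

\begin{assumption}\label{as_plant}
The matrix $B$ has full column rank, $(A,B)$ is controllable, $A_c\triangleq A+BF$ is Hurwitz, and $G=BS$ with $S$ invertible.
The function $f$ is smooth, and it is bounded together with each of its derivatives.
\end{assumption}

The function $f$ need not lie in $\vH$ or be small.
Set $D\triangleq SS\T$ and $b(\xi)\triangleq A_c\xi+Bf(\xi)$.

Every solution of \eqref{eq_plant} stays within a fixed distance of the corresponding solution with $f=0$.
By controllability, the latter has nondegenerate Gaussian transition laws.
By Girsanov's theorem, the two path laws are equivalent on bounded intervals, with densities bounded in $L^2$ uniformly in the initial state.
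The theorems of Krylov--Bogoliubov and Doob therefore give a unique invariant law $\mu$, and $\mu$ has a density $p$.
The same comparisons and the Cauchy--Schwarz inequality give
\begin{align}
\mu(|\xi|>M)\le ce^{-M^2/c},\qquad
\PP\big(|x(1)-\xi|\le\rho\,\big|\,x(0)\big)\ge c_R^{-1}\rho^{2n}e^{-c|x(0)|^2} \label{eq_tails}
\end{align}
for all $M>0$, $|\xi|\le R$, and $\rho\le1$.
We take $x(t)$, $t\in\RR$, to be the stationary solution, which is ergodic.
Its \emph{past} is $\cF_t\triangleq\sigma(x(r):r\le t)$, and its \emph{future} is $\cG_t\triangleq\sigma(x(r):r\ge t)$.

The next lemma collects facts of a known kind: see \cite{wang} for the shift argument, \cite{nualart} for positivity, and \cite{anderson,haussmann} for time reversal.
We include a proof because the noise may be degenerate.

\begin{lemma}\label{lem_reverse}
Under Assumption \ref{as_plant}, the density $p$ is smooth and positive, and every derivative of $\log p$ of order at least one lies in $L^q(\mu)$ for all $q<\infty$.
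Furthermore, let
\[
\bar w(t)\triangleq w(t)+\int_0^tG\T\nabla\log p(x(r))\,dr .
\]
For each $t$, the process $\tau\mapsto\bar w(t)-\bar w(t-\tau)$ is a standard Wiener process for the filtration $(\cG_{t-\tau})_{\tau\ge0}$.
\end{lemma}

\begin{proof}
By controllability, there are smooth matrix functions $H,V$ with $\dot H=A_cH+BV$, $H(0)=0$, and $H(1)=I_n$.
For $h\in\RR^n$, the process $x+Hh$ solves \eqref{eq_plant} with $dw$ replaced by $dw+\phi_h\,dt$, where
\[
\phi_h\triangleq S^{-1}[Vh+f(x)-f(x+Hh)].
\]
Let $Z_h\triangleq\exp(-\int_0^1\phi_h\T dw-\frac12\int_0^1|\phi_h|^2dt)$.
By Girsanov's theorem, $x(1)+h$ has law $\mu$ under $Z_h\,d\PP$.
Hence, for $\varphi\in C_c^\infty$,
\[
\EE\,\varphi(x(1)-h)=\EE[\varphi(x(1))Z_h].
\]
For $|h|\le1$, the process $\phi_h$ and its $h$-derivatives have deterministic bounds, so $h\mapsto Z_h$ is smooth in every $L^q$.
Differentiating at $h=0$ gives, in the sense of distributions,
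\[
\partial^\beta p(\xi)=p(\xi)\,\EE\big[\partial_h^\beta Z_h|_{h=0}\,\big|\,x(1)=\xi\big].
\]
Thus, all derivatives of $p$ are integrable, $p$ is smooth, and $\partial^\beta p/p\in L^q(\mu)$.

The first derivatives of $Z_h$ at zero are stochastic integrals with bounded integrands, so $\|\nabla p/p\|_{L^q(\mu)}\le c\sqrt q$.
It follows that $\|\nabla(p+\epsilon)^{1/q}\|_{L^q(\RR^n)}\le cq^{-1/2}$ for every $\epsilon>0$.
Morrey's inequality, whose constant is uniform for $q\ge2n$, yields
\[
|p(\xi)^{1/q}-p(\xi')^{1/q}|\le cq^{-1/2}|\xi-\xi'|^{1-n/q}.
\]
Letting $q\to\infty$ excludes $p(\xi)=0<p(\xi')$, so $p>0$.
The derivatives of $\log p$ are polynomials in the ratios $\partial^\beta p/p$, which proves the first claim.

Next, fix $t_0<t$ and let $\psi(r,\xi)\triangleq\EE[\varphi(x(t))\mid x(r)=\xi]$.
This function is bounded and of class $C^{1,2}$, and it has a bounded gradient, because the derivatives of $b$ are bounded.
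It\^o's formula gives $\varphi(x(t))=\psi(t_0,x(t_0))+\int_{t_0}^t\nabla\psi\T G\,dw$.
By It\^o's isometry and integration by parts against $p$,
\begin{align*}
\EE\big[\varphi(x(t))(w(t)-w(t_0))\big]
&=\int_{t_0}^t\EE\big[G\T\nabla\psi(r,x(r))\big]dr\\
&=-\int_{t_0}^t\EE\big[\varphi(x(t))\,G\T\nabla\log p(x(r))\big]dr.
\end{align*}
Hence, $\bar w(t)-\bar w(t_0)$ has zero mean given $x(t)$.
Since $G$ is injective, this increment is a function of the path of $x$ on $[t_0,t]$.
By the Markov property, it also has zero mean given $\cG_t$.
The reversed process is therefore a continuous martingale with quadratic variation $\tau I_m$, and L\'evy's characterization applies.
\end{proof}

With $\fb$ given by \eqref{eq_fb}, we have
\begin{align}
Bf(x)\,dt+G\,dw=B\fb(x)\,dt+G\,d\bar w. \label{eq_two}
\end{align}
The vector field $\bb(\xi)\triangleq A_c\xi+B\fb(\xi)$ is Nelson's \emph{backward drift}.
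It is the mean velocity with which the plant arrives at $\xi$, whereas $b(\xi)$ is the mean velocity with which it leaves.

\section{The Distributed Parameter System under Noise}\label{sec_dps}
Given a kernel on $\RR^n$, consider the \emph{adaptive observer} and \emph{adaptive law}
\begin{subequations}\label{eq_observer}
\begin{align}
\dot{\hat x}&=A\hat x+L(y-C\hat x)+B\big(u+E_{x(t)}\hat f\big),\\
\partial_t\hat f&=\gamma E_{x(t)}^*(y-C\hat x),\qquad t\ge0,
\end{align}
\end{subequations}
with $\gamma>0$ and deterministic initial conditions in $\RR^n\times\vH$.
The matrix $A_e\triangleq A-LC$ is required to verify the Lur'e equations
\begin{align}
A_e\T P+PA_e=-Q,\qquad PB=C\T,\qquad P\succ0,\quad Q\succ0. \label{eq_lure}
\end{align}
If $m=n$, then \eqref{eq_observer} is the observer of \cite{niu} with a scalar adaptive rate and no dead-zone.
If $L=0$ and $C=B\T P$, then it is the estimator of \cite{bobade,kurdila}.
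Along each path, the equations are linear with continuous coefficients, so their solution is unique and global.
Define
\[
e\triangleq x-\hat x,\qquad
\bar f_T\triangleq\frac1T\int_0^T\hat f(t)\,dt,\qquad
\theta\triangleq\min\{\theta':C\T DC\preceq\theta'Q\}.
\]

Equip $\cZ\triangleq\RR^n\times\vH$ with the norm $\|z\|^2\triangleq z_1\T Pz_1+\gamma^{-1}\|z_2\|_\vH^2$, and let
\[
\cA(t)z\triangleq\big(A_ez_1+BE_{x(t)}z_2,\;-\gamma E_{x(t)}^*Cz_1\big).
\]
By \eqref{eq_lure}, $2\langle\cA z,z\rangle=-|z_1|_Q^2$, where $|z_1|_Q^2\triangleq z_1\T Qz_1$.
The evolution operator $\Phi(t,r)$ of $\cA$ is therefore a contraction for $r\le t$.
Differentiating $\|\Phi(r,t_0)v\|^2$ and $\|\Phi(t,r)^*v\|^2$ with respect to $r$ gives
\begin{align}
\int_{t_0}^t|(\Phi(r,t_0)v)_1|_Q^2\,dr&=\|v\|^2-\|\Phi(t,t_0)v\|^2, \label{eq_forward}\\
\int_{t_0}^t|(\Phi(t,r)^*v)_1|_Q^2\,dr&=\|v\|^2-\|\Phi(t,t_0)^*v\|^2. \label{eq_adjoint}
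\end{align}
The influence of the initial condition is measured by
\[
\varpi_R(t)\triangleq\sup_{\|v\|\le1}\Big(|(\Phi(t,0)v)_1|+|(\Phi(t,0)v)_2|_R\Big),
\]
which has a deterministic bound.

\begin{lemma}\label{lem_forget}
Let Assumption \ref{as_plant} hold, let the kernel be of Sobolev type, and let $A_e$ be any matrix verifying \eqref{eq_lure}.
Then there is $\nu>0$ such that $\EE\varpi_R(t)\le c_R(1+t)^{-\nu}$ for all $R>0$ and $t\ge0$.
\end{lemma}

\begin{proof}
It suffices to consider $t\ge1$.
We first bound $\varpi(t)\triangleq\sup_{\|v\|\le1}|(\Phi(t,0)v)_1|$.
For any orthonormal basis $\{v_j\}$ of $\cZ$, we have $\varpi(r)^2\le\sum_j|(\Phi(r,0)v_j)_1|^2$.
By \eqref{eq_forward}, the time integral of each term is at most $c$.
If $v_j=(0,g_j)$, then $z\triangleq\Phi(\cdot,0)v_j-v_j$ solves $\dot z=\cA z+(Bg_j(x),0)$ with $z(0)=0$.
Hence,
\[
0\le\|z(t)\|^2=\int_0^t\big(2z_1\T PBg_j(x)-|z_1|_Q^2\big)dr,
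\]
so the integral of that term is also at most $c\int_0^t|g_j(x)|^2dr$.

For $h\le1$, take as centers an $h$-net of the ball of radius $1/h$, with $N\le ch^{-2n}$.
Choose the basis to consist of a basis of $\RR^n\times\vH_N$ and a basis of its orthogonal complement.
Over the complement,
\[
\sum_j|g_j(\xi)|^2\le c\|E_\xi(I-\Pi_N)\|^2\le c\big(h^{2\alpha}+\mathbf 1_{|\xi|>1/h}\big).
\]
Therefore, $\int_0^t\EE\varpi(r)^2dr\le c(h^{-2n}+th^{2\alpha})$.
Stationarity and the factorization $\Phi(r+\tau,0)=\Phi(r+\tau,\tau)\Phi(\tau,0)$ show that $\EE\varpi(r)^2$ is nonincreasing.
Taking $h=t^{-1/(2n+2\alpha)}$, we obtain
\[
\EE\varpi(t)\le ct^{-\nu_0},\qquad\nu_0\triangleq\frac{\alpha}{2n+2\alpha}.
\]

Now fix $t$ and let $\psi(\xi)\triangleq\sup_{\|v\|\le1}|(\Phi(t,0)v)_2(\xi)|$.
This function is $\cF_t$-measurable, and it is bounded and $\alpha$-H\"older with deterministic constants.
Let $z(r)\triangleq\Phi(r,0)v$ with $\|v\|\le1$.
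On $[t,t+2]$, we have $\|z_2(r)-z_2(t)\|_\vH\le c\int_t^{t+2}\varpi$.
Integrate $\dot z_1=A_ez_1+BE_xz_2$ over $[t+1,t+1+\tau]$, with $\tau\le1$.
Since $B$ is injective, taking the supremum over $v$ gives
\[
\tau\,\psi(x(t+1))\le c\Big(\varpi(t+1)+\varpi(t+1+\tau)+\int_t^{t+2}\varpi\,dr+\int_{t+1}^{t+1+\tau}|x(r)-x(t+1)|^\alpha dr\Big).
\]
With $\tau=t^{-\nu_0/2}$, it follows that
\[
\EE\psi(x(t+1))\le c(\tau^{-1}t^{-\nu_0}+\tau^{\alpha/2})\le ct^{-\nu_1},\qquad\nu_1\triangleq\alpha\nu_0/4.
\]

If $|\psi|_R>\ell$ with $\ell\le1$, then $\psi\ge\ell/2$ on a ball of radius $\ell^{1/\alpha}/c$ centered in $\{|\xi|\le R\}$.
If also $|x(t)|\le M$, then \eqref{eq_tails} gives
\[
\EE[\psi(x(t+1))\mid\cF_t]\ge c_R^{-1}\ell^{1+2n/\alpha}e^{-cM^2}.
\]
Consequently,
\[
\EE|\psi|_R\le\ell+c_R\,\ell^{-1-2n/\alpha}e^{cM^2}t^{-\nu_1}+ce^{-M^2/c}.
\]
The claim follows on taking $\ell=t^{-\epsilon}$ and $M^2=\epsilon\log t$ with $\epsilon>0$ small.
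\end{proof}

We can now describe the steady state of the observer.

\begin{theorem}\label{th_main}
Consider the stationary plant \eqref{eq_plant} under Assumption \ref{as_plant}, and the observer \eqref{eq_observer} with a kernel of Sobolev type, any $\gamma>0$, and any $L$ verifying \eqref{eq_lure}.
There is a stationary process $(e_*(t),\eta(t))$ with values in $\RR^n\times C(\RR^n;\RR^m)$ that has the following properties.
\begin{enumerate}
\item[(i)] For all $q\in[2,\infty)$ and $R>0$, there are $c,\nu>0$ such that
\[
\big\||e(t)-e_*(t)|+|\hat f(t)-\fb-\eta(t)|_R\big\|_q\le c(1+t)^{-\nu},\qquad t\ge0.
\]
\item[(ii)] The process is centered and, for all $a_0\in\RR^n$ and finitely many $a_i\in\RR^m$ and $\xi_i\in\RR^n$,
\begin{align}
\log\EE\Big[\exp\Big(a_0\T e_*(t)+\sum_{i\ge1}a_i\T\eta(t,\xi_i)\Big)\,\Big|\,\cG_t\Big]
\le\frac\theta2\Big(a_0\T P^{-1}a_0+\gamma\sum_{i,j\ge1}a_i\T\Knl(\xi_i,\xi_j)a_j\Big). \label{eq_subgauss}
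\end{align}
Moreover, $\||\eta(t)|_R\|_q\le c\sqrt{\theta\gamma}$, where $c$ depends only on $q$, $R$, and the kernel.
In particular, each moment of $|e(t)|+|\hat f(t)|_R$ is bounded uniformly in $t\ge0$.
\item[(iii)] If $C\T DC=\theta Q$, then equality holds in \eqref{eq_subgauss}.
Thus, $e_*(t)$, $\eta(t)$, and $\cG_t$ are independent, $e_*(t)$ is Gaussian with covariance $\theta P^{-1}$, and $\eta(t)$ is a Gaussian process with covariance $\theta\gamma\Knl$.
\item[(iv)] Uniformly on compact sets, $\EE\hat f(t)\to\fb$ and, almost surely, $\bar f_T\to\fb$.
Furthermore, $\fb\ne f$, and $\|\bar f_T\|_\vH\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction of the steady state.}
For $v\in\cZ$, the process $\lambda(r)\triangleq(\Phi(t,r)^*v)_1$, $r\le t$, is $\cG_r$-measurable.
By Lemma \ref{lem_reverse}, we may form the backward It\^o integral
\[
N_t(v)\triangleq\int_{-\infty}^t\lambda(r)\T PG\,d\bar w(r).
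\]
Since $PGG\T P=C\T DC\preceq\theta Q$, it follows from \eqref{eq_adjoint} that
\begin{align}
\int_{-\infty}^{t_0}|G\T P\lambda(r)|^2dr\le\theta\|\Phi(t,t_0)^*v\|^2\le\theta\|v\|^2,\qquad t_0\le t. \label{eq_bracket}
\end{align}
Hence, the integral converges, is linear in $v$, and has zero mean.
Its exponential martingale gives
\[
\EE[\exp N_t(v)\mid\cG_t]\le\exp(\theta\|v\|^2/2).
\]
Define
\begin{align}
a_0\T e_*(t)\triangleq N_t(P^{-1}a_0,0),\qquad a\T\eta(t,\xi)\triangleq-N_t(0,\gamma E_\xi^*a). \label{eq_test}
\end{align}
Then \eqref{eq_subgauss} holds.
It implies $\|\eta(t,\xi)\|_q\le c\sqrt{\theta\gamma}$ and $\|\eta(t,\xi)-\eta(t,\xi')\|_q\le c\sqrt{\theta\gamma}\,|\xi-\xi'|^\alpha$ for every $q$.
Kolmogorov's criterion gives a continuous version and the bound on $|\eta(t)|_R$.
We fix this version at $t=0$ and define the process at other times by shifting the path of $x$.

If $C\T DC=\theta Q$, then the total quadratic variation of $N_t(v)$ equals
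\[
\theta\Big(\|v\|^2-\lim_{t_0\to-\infty}\|\Phi(t,t_0)^*v\|^2\Big).
\]
The limit exists by monotonicity.
For the vectors $v$ in \eqref{eq_test} with $|a_0|=|a|=1$ and $|\xi|\le R$, we have
\begin{align}
\|\Phi(t,0)^*v\|\le\varpi_R(t). \label{eq_dual}
\end{align}
By Lemma \ref{lem_forget} and stationarity, the limit vanishes almost surely for each linear combination of such vectors.
The total quadratic variation is then the constant $\theta\|v\|^2$, and the exponential martingale gives equality in \eqref{eq_subgauss}.
This proves (iii).

\emph{Approximation of $\fb$ in $\vH$.}
Let $\chi:\RR\to[0,1]$ be smooth, equal to zero on $(-\infty,-1]$, and equal to one on $[0,\infty)$.
For $\tau\le1$, let $g^\tau\triangleq\chi(\log(p/\tau))\fb$.
By Lemma \ref{lem_reverse}, the derivatives of $g^\tau$ of order at most $s$ are bounded by $\Psi\mathbf 1_{p\ge\tau/3}$, where $\Psi$ is independent of $\tau$ and lies in every $L^q(\mu)$.
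Since $\mu$ has moments of all orders, H\"older's inequality shows that $\int p^a\,d\xi<\infty$ for all $a\in(0,1)$.
For $a<1/2$,
\[
\int_{p\ge\tau/3}\Psi^2d\xi\le(3/\tau)^{2a}\int\Psi^2p^{2a}d\xi
\le(3/\tau)^{2a}\Big(\int\Psi^{2/a}d\mu\Big)^a\Big(\int p^{a/(1-a)}d\xi\Big)^{1-a}.
\]
Thus, $\|g^\tau\|_\vH\le c_a\tau^{-a}$ for arbitrarily small $a>0$.
Also, $\mu(p<\tau)\le\tau^{1/2}\int p^{1/2}d\xi$, so $\|\fb-g^\tau\|_{L^q(\mu)}\le c\tau^{1/(4q)}$.
Write $g_t$ for $g^\tau$ with $\tau=(1+t)^{-8q}$.
For every $\epsilon>0$,
\begin{align}
\|g_t\|_\vH\le c_\epsilon(1+t)^\epsilon,\qquad\|\fb-g_t\|_{L^q(\mu)}\le c(1+t)^{-2}. \label{eq_approx}
\end{align}
Since $p$ is smooth and positive, $|\fb-g_t|_R$ is bounded in $t$ and vanishes for large $t$.

\emph{Convergence.}
Fix $t$ and let $z(r)\triangleq(e(r),g_t-\hat f(r))$.
By \eqref{eq_two},
\[
dz=\cA z\,dr+\big(B(\fb-g_t)(x)\,dr+G\,d\bar w,\;0\big).
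\]
Since $\lambda$ is continuously differentiable, variation of constants holds pathwise.
Its Stieltjes integral against $\bar w$ equals the backward It\^o integral, as both are limits of the same right-endpoint sums.
Therefore,
\begin{align}
\langle v,z(t)\rangle-N_t(v)=\langle v,\Phi(t,0)z(0)\rangle+\int_0^t\lambda\T PB(\fb-g_t)(x)\,dr-\int_{-\infty}^0\lambda\T PG\,d\bar w. \label{eq_split}
\end{align}
We bound the supremum of each term over the vectors $v$ in \eqref{eq_dual}.
We may assume that $q>2n/\alpha$, and we let $\nu$ be the exponent in Lemma \ref{lem_forget}.

The first term is at most $\varpi_R(t)\|z(0)\|$.
Since $\varpi_R$ is bounded, H\"older's inequality and \eqref{eq_approx} bound its $L^q$ norm by $c(1+t)^{\epsilon-\nu/(2q)}$.
We take $\epsilon=\nu/(4q)$.

The second term has $L^q$ norm at most $c(1+t)^{-1}$, by \eqref{eq_approx} and the boundedness of $\lambda$.

For the third term, we use \eqref{eq_bracket} with $t_0=0$ and the Burkholder--Davis--Gundy inequality.
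For fixed $v$, its $L^q$ norm is at most $c\|\varpi_R(t)\|_q$.
For $v_\xi\triangleq(0,\gamma E_\xi^*a)$, the increments in $\xi$ are controlled in the same way by
\[
\|\Phi(t,0)^*(v_\xi-v_{\xi'})\|\le c\min\{\varpi_R(t),|\xi-\xi'|^\alpha\}\le c\,\varpi_R(t)^{1/2}|\xi-\xi'|^{\alpha/2}.
\]
Kolmogorov's criterion, applied to each coordinate, bounds the $L^q$ norm of the supremum by $c\|\varpi_R(t)^{1/2}\|_q\le c(1+t)^{-\nu/q}$.
Hence, \eqref{eq_split} proves (i), and the last claim of (ii) follows.

\emph{Averages.}
The convergence of $\EE\hat f(t)$ follows from (i) and $\EE\eta(t)=0$.
The ergodic theorem for Bochner integrable functions gives $|T^{-1}\int_0^T\eta(t)\,dt|_R\to0$ almost surely.
By (i),
\[
\int_0^\infty\frac{|\hat f(t)-\fb-\eta(t)|_R}{1+t}\,dt<\infty
\]
almost surely, and Kronecker's lemma yields $|\bar f_T-\fb|_R\to0$.

Finally, suppose that $B\T\nabla\log p$ were bounded.
Then $p(\xi+rBa)\ge e^{-cr}p(\xi)$ for $|a|=1$ and $r\ge0$, which contradicts the tail bound in \eqref{eq_tails}.
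Thus, $\fb$ is unbounded and differs from $f$.
Since $\kappa\|\bar f_T\|_\vH\ge|\bar f_T|_R$ for every $R$, the native norm diverges.
\end{proof}

Theorem \ref{th_main} separates two meanings of parameter drift.
The native norm of the estimate is unbounded, and so is the usual Lyapunov function.
Nevertheless, the values of the estimate on any compact set have bounded moments.

The condition in (iii) requires $m=n$.
In that case, it holds for the gain $L=AC^{-1}+BD/(2\theta)$ with any $\theta>0$, and it is automatic for scalar plants.
The state error then has the same limiting law as that of the observer with the same $L$ that knows $f$.

The almost sure claims in (iv) hold for every initial state of the plant.
Indeed, Lemma \ref{lem_forget} and Kronecker's lemma give $T^{-1}\int_0^T\varpi_R\,dt\to0$, so they hold simultaneously for all initial states of the observer.
It remains to note that the law of $x(1)$ is always absolutely continuous with respect to $\mu$.

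The next result explains what the bias does to the learned model.

\begin{corollary}\label{cor_sign}
Let Assumption \ref{as_plant} hold, and let $V\in C^2(\RR^n)$ have first and second derivatives in $L^2(\mu)$.
Then
\begin{align}
\int\nabla V\T\bb\,d\mu=-\int\nabla V\T b\,d\mu=\frac12\int{\rm tr}(GG\T\nabla^2V)\,d\mu. \label{eq_sign}
\end{align}
In particular, $\int{\rm div}\,\bb\,d\mu=-\int{\rm div}\,b\,d\mu>0$.
\end{corollary}

\begin{proof}
By It\^o's formula, $V(x(1))-V(x(0))$ is integrable.
As a difference of identically distributed variables, it has zero mean, which is the second equality.
Since $\bb-b=-GG\T\nabla\log p$, integration by parts gives
\[
\int\nabla V\T(\bb-b)\,d\mu=\int{\rm tr}(GG\T\nabla^2V)\,d\mu,
\]
and the first equality follows.
For the last claim, take $V=-\log p$ and integrate by parts in each term.
The right side of \eqref{eq_sign} becomes $\frac12\int|G\T\nabla\log p|^2d\mu>0$.
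\end{proof}

Thus, the mean dissipation rate of every such storage function changes sign.
If ${\rm div}\,b\le-c<0$, then the error in the Jacobian of the learned model does not vanish as the noise decreases.
The constants in Theorem \ref{th_main}(i) depend on the noise intensity, so the bias may take a long time to develop when the noise is weak.

The function $\fb$ also annuls the mean update of a dead-zone law.
If $\hat f$ is frozen at $\fb$, then the stationary error is $\int_{-\infty}^te^{A_e(t-r)}G\,d\bar w(r)$, which is centered, Gaussian, and independent of $x(t)$.
Hence, $\EE[\sigma_0(|e|)\Pi_NE_x^*Ce]=0$ for every dead-zone function $\sigma_0$ of polynomial growth, including that of \cite{niu}.
We do not prove convergence of the dead-zone law.

\section{Implementable Adaptive Laws}\label{sec_impl}
\subsection{Finitely Many Centers and Noisy Partial Measurements}
We now consider the plant of \cite{niu} with stochastic matched, unmatched, and measurement disturbances,
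\begin{align}
dx=[Ax+B(u+f(y))+\Delta]\,dt+G\,dw,\qquad y=Cx+\delta,\qquad d\delta=\delta_0\,dt+J\,dw. \label{eq_general}
\end{align}
Here $w$ is a Wiener process of any dimension for a filtration $(\cF_t)_{t\in\RR}$.
The constant matrices $G$ and $J$ are arbitrary and may vanish.
In this subsection, $\mu$ denotes the law of $y(t)$, and Assumption \ref{as_plant} is replaced by the following one.

\begin{assumption}\label{as_general}
The matrix $B$ has full column rank.
The signals $x,u,f(y),\Delta,\delta,\delta_0$ are progressively measurable, have finite second moments, and are jointly stationary with the increments of $w$.
There is an integrable function $\varrho$ on $[0,\infty)$ such that
\[
\big\|\,\|{\rm Law}(y(t+\tau)\mid\cF_t)-\mu\|_{\rm TV}\big\|_2\le\varrho(\tau),\qquad t\in\RR,\quad\tau\ge0.
\]
\end{assumption}

Let $L$ verify \eqref{eq_lure}, let $k\ge0$, and let $\varepsilon\triangleq y-C\hat x$.
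The observer is
\begin{align}
\dot{\hat x}=A\hat x+(L+kB)\varepsilon+B(u+E_y\hat f),\qquad\partial_t\hat f=\gamma E_y^*\varepsilon, \label{eq_output_observer}
\end{align}
with deterministic initial conditions and any bounded continuous kernel on $\RR^m$.
Taking $\vH_N$ as the native space gives the finite-dimensional law of \cite{niu} without its dead-zone.

We first reduce the disturbances to an equivalent matched one.
Let $M\triangleq CB=B\T PB\succ0$, and define
\begin{align*}
\Pi_0&\triangleq I_n-BM^{-1}C, & \bar\Delta&\triangleq\Delta-(L+A_eBM^{-1})\delta+BM^{-1}\delta_0,\\
\bar G&\triangleq G+BM^{-1}J, & Y&\triangleq CG+J.
\end{align*}
For $\zeta\in\ker C$, we have $2\zeta\T P\Pi_0A_e\zeta=-|\zeta|_Q^2$, so $\Pi_0A_e$ is Hurwitz on $\ker C$.
Let $\zeta(t)\in\ker C$ be the stationary solution of
\[
d\zeta=\Pi_0[(A_e\zeta+\bar\Delta)\,dt+\bar G\,dw].
\]
The \emph{equivalent disturbance} is $\Delta_{\rm eq}\triangleq M^{-1}C(A_e\zeta+\bar\Delta)$.
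It vanishes if the only disturbance is matched white noise.
For $\varphi\in C_c^2(\RR^m;\RR^m)$, let
\[
\Lambda(\varphi)\triangleq\EE\Big[\varphi(y)\T(f(y)+\Delta_{\rm eq})+\sum_{i,j}(M^{-1}YY\T)_{ij}\,\partial_j\varphi_i(y)\Big].
\]
If $\mu$ has a positive $C^1$ density $p$, then $\Lambda(\varphi)=\int\varphi\T\fb\,d\mu$, where
\[
\fb(\xi)=f(\xi)+\EE[\Delta_{\rm eq}\mid y=\xi]-M^{-1}YY\T\nabla\log p(\xi)
\]
is the counterpart of \eqref{eq_fb}.

\begin{theorem}\label{th_output}
Consider \eqref{eq_general} and \eqref{eq_output_observer} under Assumption \ref{as_general}.
For every $\varphi\in C_c^2(\RR^m;\RR^m)$,
\begin{align}
\limsup_{T\to\infty}\Big|\EE\int\varphi\T\bar f_T\,d\mu-\Lambda(\varphi)\Big|
\le\frac{c_\varphi(1+\gamma\kappa^2)}{\sqrt{1+k}}+c\sqrt k\,\inf_{g\in\vH}\|\varphi-g\|_{L^2(\mu)}, \label{eq_output}
\end{align}
where $c$ and $c_\varphi$ do not depend on $k$, $\gamma$, or the kernel.

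Suppose, in addition, that $m=n$, that $\vH$ is dense in $L^2(\mu;\RR^m)$, and that $y$ is a time-homogeneous $(\cF_t)$-Markov process whose drift is a function of $y$.
Then the left side of \eqref{eq_output} is zero for all $k\ge0$ and $\gamma>0$.
\end{theorem}

\begin{proof}
The process $\tilde e\triangleq x-\hat x+BM^{-1}\delta-\zeta$ verifies $C\tilde e=\varepsilon$ and
\begin{align}
d\tilde e=\big[A_e\tilde e+B\big(f(y)+\Delta_{\rm eq}-E_y\hat f-k\varepsilon\big)\big]dt+BM^{-1}Y\,dw. \label{eq_tilde}
\end{align}
Let $V\triangleq\tilde e\T P\tilde e+\gamma^{-1}\|\hat f\|_\vH^2$.
In It\^o's formula for $V$, the terms containing $\hat f$ cancel.
Young's inequality and localization give
\begin{align}
\EE V(T)+\int_0^T\EE\big[\tfrac12|\tilde e|_Q^2+2k|\varepsilon|^2\big]dt\le\EE V(0)+cT. \label{eq_energy}
\end{align}
Moreover, $\tilde e=\Pi_0\tilde e+BM^{-1}\varepsilon$ and
\[
\tfrac{d}{dt}\Pi_0\tilde e=\Pi_0A_e(\Pi_0\tilde e+BM^{-1}\varepsilon).
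\]
This is a stable filter driven by $\varepsilon$, and it does not depend on $k$.
Writing $[X]_T\triangleq T^{-1}\int_0^T\EE X(t)\,dt$, we deduce that $\limsup_T[|\tilde e|^2]_T\le c/(1+k)$.

For $g\in\vH$, the adaptive law gives $[g(y)\T\varepsilon]_T=(\gamma T)^{-1}\EE\langle g,\hat f(T)-\hat f(0)\rangle_\vH$, which tends to zero by \eqref{eq_energy}.
Hence, for every $\psi\in L^2(\mu;\RR^m)$,
\begin{align}
\limsup_{T\to\infty}\big|[\psi(y)\T\varepsilon]_T\big|\le\frac{c}{\sqrt{1+k}}\inf_{g\in\vH}\|\psi-g\|_{L^2(\mu)}. \label{eq_calibration}
\end{align}

Let $\varphi_0$ be the drift of the It\^o process $\varphi(y)$; it is stationary and square-integrable.
Apply the product rule to $\varphi(y)\T M^{-1}\varepsilon$, using \eqref{eq_tilde}.
The boundary term has expectation $O(\sqrt T)$, and the quadratic covariation gives the last term in $\Lambda$.
Thus,
\begin{align}
[\varphi(y)\T E_y\hat f]_T=\Lambda(\varphi)+\big[\varphi(y)\T M^{-1}CA_e\tilde e+\varphi_0\T M^{-1}\varepsilon-k\varphi(y)\T\varepsilon\big]_T+o(1). \label{eq_stein}
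\end{align}

It remains to replace evaluation along the trajectory by integration against $\mu$.
Let
\[
h(t)\triangleq E_{y(t)}^*\varphi(y(t))-\int E_\xi^*\varphi(\xi)\,d\mu(\xi),\qquad
H(r)\triangleq\int_r^\infty\EE[h(t)\mid\cF_r]\,dt.
\]
The last integrand has $L^2$ norm at most $\kappa\sup|\varphi|\,\varrho(t-r)$.
Substituting $\hat f(t)=\hat f(0)+\gamma\int_0^tE_y^*\varepsilon\,dr$ and using Fubini's theorem gives
\begin{align}
[\varphi(y)\T E_y\hat f]_T-\EE\int\varphi\T\bar f_T\,d\mu=[\langle h,\hat f\rangle_\vH]_T=\gamma[\varepsilon\T E_yH]_T+o(1). \label{eq_mixing}
\end{align}
Indeed, extending the integral in $t$ from $T$ to infinity costs at most a constant times
\[
\frac1T\int_0^T\|\varepsilon(r)\|_2\int_{T-r}^\infty\varrho(\tau)\,d\tau\,dr,
\]
which tends to zero by the Cauchy--Schwarz inequality.

Combining \eqref{eq_stein} and \eqref{eq_mixing}, we obtain
\[
\EE\int\varphi\T\bar f_T\,d\mu-\Lambda(\varphi)=[\Theta\T\tilde e]_T-k[\varphi(y)\T\varepsilon]_T+o(1),
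\]
where $\Theta\triangleq A_e\T C\T M^{-1}\varphi(y)+C\T(M^{-1}\varphi_0-\gamma E_yH)$ and $\|\Theta(t)\|_2\le c_\varphi(1+\gamma\kappa^2)$.
The Cauchy--Schwarz inequality and \eqref{eq_calibration} prove \eqref{eq_output}.
Under the additional hypotheses, $\tilde e=C^{-1}\varepsilon$ and $\Theta(t)$ is a fixed square-integrable function of $y(t)$.
Both terms then tend to zero by \eqref{eq_calibration}.
\end{proof}

Theorem \ref{th_output} gives a weaker mode of convergence than Theorem \ref{th_main}, but it covers stationary probing inputs and needs no smoothness of $f$.
It shows that adding enough centers and raising the gain drive the mean estimate toward $\fb$.

\subsection{Removing the Bias by Reverse Replay}
We return to the setting of Theorem \ref{th_main}.
Define the measured signal $\Upsilon$ by $B\,d\Upsilon=dx-(Ax+Bu)\,dt$.
The observer \eqref{eq_observer} is then equivalent to
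\begin{align}
de=(A_ee-BE_x\hat f)\,dt+B\,d\Upsilon,\qquad\partial_t\hat f=\gamma E_x^*Ce. \label{eq_replay}
\end{align}
Following the idea used in \cite{kowshik} for linear systems, divide the record into blocks of length $\ell$.
For the $j$th block, solve \eqref{eq_replay} from zero initial conditions for $t\in[0,\ell]$, with $x(t)$ replaced by $x(j\ell-t)$ and $\Upsilon(t)$ replaced by $\Upsilon(j\ell)-\Upsilon(j\ell-t)$.
Let $\check f_j$ be the final estimate.
This procedure requires neither $D$ nor $p$.

\begin{theorem}\label{th_replay}
Under the hypotheses of Theorem \ref{th_main}, assume also that $f\in\vH$.
Then there is a function $\epsilon(\ell)$, tending to zero as $\ell\to\infty$, such that, for every $R>0$ and every number $n_b$ of blocks,
\[
\Big\|\,\Big|\frac1{n_b}\sum_{j=1}^{n_b}\check f_j-f\Big|_R\Big\|_2\le\epsilon(\ell)+c_R\sqrt{\frac{\theta\gamma}{n_b}}.
\]
\end{theorem}

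\begin{proof}
Consider the first block, and let $\dot U=U\cA(t)$ with $U(0)=I$.
Since $d\Upsilon=f(x)\,dt+S\,dw$, variation of constants gives
\[
f-\check f_1=\big(U(\ell)(0,f)\big)_2+\Big(\int_0^\ell U(r)(G\,dw(r),0)\Big)_2 .
\]
Now $U(r)$ is $\cF_r$-measurable, so the last term is a forward It\^o integral.

The operator $U(r)^*$ is the evolution operator of $\cA^*$.
After the change of variables $(z_1,z_2)\mapsto(-z_1,z_2)$, the generator $\cA^*$ has the form of $\cA$, with $A_e$ replaced by $P^{-1}A_e\T P$.
This matrix verifies \eqref{eq_lure} with the same $Q$, so \eqref{eq_forward} and Lemma \ref{lem_forget} apply to $U^*$.

By \eqref{eq_forward}, the stochastic integral tested against $v$ has quadratic variation at most $\theta\|v\|^2$.
The sum over the blocks is a martingale with quadratic variation at most $n_b\theta\|v\|^2$.
Kolmogorov's criterion gives the second term of the bound.

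By Lemma \ref{lem_forget} and the duality used in \eqref{eq_dual}, $\EE\|U(\ell)(0,E_\xi^*a)\|^2\to0$ for all $\xi$ and $a$.
The functions $E_\xi^*a$ span a dense subspace of $\vH$, and $U(\ell)$ is a contraction.
Hence, $\EE\|U(\ell)(0,f)\|^2\to0$.
By stationarity, the same bound holds in every block, which gives the first term.
\end{proof}

\section{Examples}\label{sec_example}
\subsection{Translational Dynamics}
Let $x\in\RR^3$ be the velocity of a body of mass $m_b$, with
\[
m_b\,dx=[u+f(x)]\,dt+\sigma\,dw,\qquad u=-k_vx,\quad k_v>0.
\]
Suppose that the drag is $f=-\nabla\mathcal R$ and that it verifies Assumption \ref{as_plant}.
Then
\[
p(\xi)\propto\exp\big(-m_b(k_v|\xi|^2+2\mathcal R(\xi))/\sigma^2\big),
\]
and \eqref{eq_fb} gives $u+\fb=-(u+f)$ for every $\sigma>0$.

Take $C=I_3$ and $L=lI_3$ with $l>0$, so that $P=m_bI_3$ and $\theta=\sigma^2/(2lm_b)$.
Theorem \ref{th_main}(iii) applies.
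On compact sets, the estimate converges in law to the Gaussian process with mean $2k_v\xi-f(\xi)$ and covariance $\gamma\sigma^2\Knl/(2lm_b)$.

A one-parameter analog can be checked by hand.
Let $dx=-ax\,dt+\sigma\,dw$ with $a>0$, and let $\dot{\hat x}=\hat ax+le$ and $\dot{\hat a}=\gamma xe$.
Substitution shows that
\[
\exp\big(-[ax^2+le^2+l(\hat a-a)^2/\gamma]/\sigma^2\big)
\]
solves the stationary Fokker--Planck equation of $(x,e,\hat a)$.
The estimate is centered at $+a$, while the true coefficient is $-a$.

\subsection{Rotational Dynamics}
Let $\omega$ be the measured angular velocity of a body with inertia matrix $I_b$, and let
\[
I_b\,d\omega=f(\omega)\,dt+\sigma\,dw,\qquad f(\omega)=-\omega^\times I_b\omega-c_d\,\omega,\quad c_d>0.
\]
Here $A=0$, $B=I_b^{-1}$, $C=I_3$, $P=I_b$, and $L=lI_3$.
The gyroscopic vector field preserves both volume and kinetic energy, so $p(\omega)\propto\exp(-c_d\,\omega\T I_b\omega/\sigma^2)$.

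The diffusion is elliptic, and its generator maps $\omega\T I_b\omega$ to $-2c_d|\omega|^2+\sigma^2{\rm tr}\,I_b^{-1}$.
By the Lyapunov criterion of \cite{down}, its transition law from $\omega$ at time $\tau$ is within $c(1+|\omega|^2)e^{-\tau/c}$ of $\mu$ in total variation.
Thus, Assumption \ref{as_general} holds.
For Sobolev--Mat\'ern or Gaussian kernels and all $l,\gamma>0$, the second part of Theorem \ref{th_output} shows that $\EE\bar f_T$ converges, in the weak sense of that theorem, to
\[
\fb(\omega)=-\omega^\times I_b\omega+c_d\,\omega .
\]
The gyroscopic torque is recovered, and the damping torque is reversed.

\section{Conclusion}\label{sec_conclusion}
For plants with matched white noise that verify Assumption \ref{as_plant}, the unmodified observer with a full-state kernel of Sobolev type has a sub-Gaussian steady state.
The model at the center of that steady state is the backward drift, whose mean dissipation is opposite to that of the plant.
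Reverse replay removes the bias when the uncertainty lies in the native space.

Three questions remain open.
With hidden states or measurement noise, Theorem \ref{th_output} identifies the mean only in the high-gain limit, and the existence of a steady state at fixed gain is not established.
The exponent in Theorem \ref{th_main}(i) has not been optimized.
Finally, the analysis does not cover adaptive control, in which the estimate acts on the plant.

\end{document}
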